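\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\y}{\mathrm{y}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\z}{\mathrm{z}}

\begin{document}

\title{Random Indication Vectors for Network Identification:
An Elimination Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharf and Zelazo showed that one random constant input almost surely drives
different unweighted networks of known passive agents to different steady
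states. The input must have a density and act on all agents, the inverse
steady-state relations must be smooth functions, and the couplings must be
smooth with positive derivative. We give a short, self-contained proof of this
theorem. If two graphs share a steady state, the equation of a single agent
expresses one output explicitly through the others. The input then depends on
only $n-1$ parameters, where $n$ is the number of agents, and counting cubes
finishes the proof. The argument needs no passivity and only one continuous
derivative. It also shows that, almost surely, the neighbors of each agent can
be recovered separately from the exact steady-state output. We illustrate this
on a neural network model.
\end{abstract}

\section{Introduction}
The behavior of a multi-agent system depends on which of its agents interact.
In neuroscience, systems biology and other fields, the outputs of the agents
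are often easier to observe than the links between them. Network
identification seeks to infer the links from such observations.

One family of methods applies constant inputs and records the steady states.
Timme \cite{Timme} reconstructs oscillator networks in this way from repeated
experiments, and \cite{MinimalTime,Luo} also use several steady states to
identify nonlinear networks. When the topology is known, coupling strengths
shared by classes of agents can be inferred from a single snapshot under
suitable conditions \cite{Snapshot}.

For unweighted graphs, Sharf and Zelazo \cite{SZ} showed that one experiment
determines the topology. Working with maximal equilibrium-independent passive
(MEIP) agents \cite{BZA}, they call a constant input an \emph{indication
vector} if different graphs respond to it with different steady-state outputs.
Their main theorem \cite[Theorem~2]{SZ} states that, under the assumptions
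recalled in Section~\ref{sec.problem}, an input drawn from a density is an
indication vector with probability one. Their detection scheme for nonlinear
networks rests on this theorem.

The proof in \cite{SZ} subtracts the steady-state equations of two graphs and
writes the Jacobian of the result as a difference of weighted Laplacians. A
separate lemma, proved with the implicit function theorem, Fubini's theorem and
compactness, shows that the ambiguous \emph{outputs} have measure zero. Convex
duality and absolute continuity of the inverse steady-state map are then
invoked to pass to \emph{inputs}. This last step really concerns the forward
map, and \cite[Lemma~1]{MinimalTime} performs a similar step more directly,
using the fact that locally Lipschitz maps preserve zero-measure sets.
Combining the two gives the simplest earlier proof that we know of. A variant
with inputs on the edges is proved in \cite[Theorem~4]{Faults} by comparing the
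tangent spaces of two manifolds.

We keep the first move of \cite{SZ}, the comparison of two steady-state
equations, but make it at one agent only. There, the output at the other end of
a disputed edge occurs in exactly one term, so we can solve for it. This
parametrizes the bad inputs directly by $n-1$ numbers. No Jacobian is computed,
nothing is measured in the output space, and the only function inverted is a
scalar one. What remains is the classical cube count from the easy case of
Sard's theorem (see, e.g., \cite[Ch.~3]{Hirsch}), which we write out in full.
Under the regularity conditions of Assumption~\ref{as.smooth}, we obtain:
\begin{itemize}
\item[i)] an elementary proof of \cite[Theorem~2]{SZ}, with passivity dropped
and smoothness weakened to $C^1$;
\item[ii)] from the same proof, a reconstruction of the graph one agent at a
time, for almost every input. Given the exact steady-state output, it tests
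$n2^{n-1}$ sums, in place of the table of $2^{n(n-1)/2}$ steady states used in
\cite{SZ}.
\end{itemize}
The results of \cite{SZ} that are specific to linear agents, namely a
separation estimate and a radix-based cubic-time algorithm, have independent
proofs and are not revisited here.

Section~\ref{sec.background} recalls the model, and Section~\ref{sec.problem}
lists the assumptions and problems. Section~\ref{sec.indication} contains the
proof. Section~\ref{sec.detection} applies it to network detection, and
Section~\ref{sec.case} works out an example.

\paragraph*{Notations}
All graphs are simple and undirected, with vertex set $\V=\{1,\ldots,n\}$ and
$n\ge2$. They need not be connected. The set of neighbors of $i$ in $\G$ is
$N_\G(i)$. Constant signals are set in upright type. A set is \emph{null} if it
has Lebesgue measure zero, and cubes have sides parallel to the axes.

\section{Diffusive Networks and MEIP Agents}\label{sec.background}
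This section describes the setting of \cite{SZ}.

\subsection{The Closed Loop}
The agents are the scalar systems
\begin{align}\label{eq.agent}
\Sigma_i:\quad \dot x_i=f_i(x_i)+u_i+w_i,\qquad y_i=h_i(x_i),
\end{align}
where $w_i$ is an exogenous input. They are coupled over a graph $\G$ by
\begin{align}\label{eq.coupling}
u_i=\sum_{j\in N_\G(i)}g_{ij}(y_j-y_i).
\end{align}
A function $g_{ij}:\R\to\R$ is fixed in advance for every ordered pair
$i\ne j$, whether or not it is an edge. We write $(\G,\Sigma,g)$ for the closed
loop. No relation between $g_{ij}$ and $g_{ji}$ is required. In particular, the
incidence-matrix form used in \cite{SZ}, with one controller $g_e$ on the
oriented edge $e=(i,j)$, is the case $g_{ij}(t)=-g_e(-t)$, $g_{ji}(t)=g_e(t)$.

\subsection{Steady-State Relations and Passivity}
The \emph{steady-state relation} $k_i$ of agent $i$ is the set of pairs
$(\mathrm u_i+\w_i,\y_i)$ of total input and output that occur at its
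equilibria. Its inverse is denoted by $k_i^{-1}$. The agent is
\emph{(output-strictly) MEIP} if $k_i$ is maximally monotone and the agent is
(output-strictly) passive with respect to each pair in $k_i$ \cite{BZA}. In
\cite{SZ}, this property provides the convergence of the closed loop, so that
a steady state can be measured. Our results concern the steady states
themselves and do not use any convergence theorem.

\section{Assumptions and Problem Formulation}\label{sec.problem}
The hypotheses of \cite{SZ} are the following, except that we ask for $C^1$
functions where \cite{SZ} asks for smooth ones.

\begin{assump}\label{as.passive}
Every agent is output-strictly MEIP, and every $g_{ij}$ is nondecreasing.
\end{assump}

\begin{assump}\label{as.smooth}
Every $k_i^{-1}$ is a $C^1$ function on an open interval
$I_i\subseteq\R$. Every $g_{ij}$ is $C^1$, with $g_{ij}'>0$ on $\R$.
\end{assump}

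Taking $I_i$ to be an open interval loses nothing. The domain of a maximally
monotone relation on $\R$ is an interval, and the relation is multi-valued at
any endpoint that belongs to it. Only Assumption~\ref{as.smooth} is used below.
With $k_i^{-1}$ and $g_{ij}$ known, two problems are considered in \cite{SZ}.

\begin{prob}\label{prob.distinguish}
Find a constant input under which different graphs have different steady-state
outputs.
\end{prob}

\begin{prob}\label{prob.detect}
Recover the unknown graph from a suitable constant input and the resulting
steady-state output.
\end{prob}

\section{Distinguishing Networks by Elimination}\label{sec.indication}
We first write down the steady-state equation, and then solve
Problem~\ref{prob.distinguish}.

\subsection{The Steady-State Equation and Indication Vectors}
For an agent $i$ and a set $S\subseteq\V\setminus\{i\}$, let
\[
s_{i,S}(\y)=\sum_{\ell\in S}g_{i\ell}(\y_\ell-\y_i).
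\]
This is the signal that $i$ would receive if its set of neighbors were $S$. Put
$\Omega=I_1\times\cdots\times I_n$, and define the $C^1$ map
$T_\G:\Omega\to\R^n$ by
\begin{align}\label{eq.T}
[T_\G(\y)]_i=k_i^{-1}(\y_i)-s_{i,N_\G(i)}(\y).
\end{align}
By \eqref{eq.coupling} and the definition of $k_i$, a vector $\y$ is a
steady-state output of $(\G,\Sigma,g)$ under the constant input $\w$ exactly
when $\y\in\Omega$ and $\w=T_\G(\y)$.\footnote{This equation is printed with
$-\w$ in \cite{SZ}. The sign does not affect the theorem, since reflection
preserves null sets.}

\begin{defn}[\cite{SZ}]
Let $\GG$ be a collection of graphs on $\V$. A vector $\w\in\R^n$ is a
\emph{$\GG$-indication vector} if no two distinct graphs in $\GG$ have a common
steady-state output under $\w$.
\end{defn}

When each graph has a unique steady-state output $\y_\G$, this is the condition
$\y_\G\ne\y_\HH$ of \cite{SZ}.

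\subsection{Random Inputs are Indication Vectors}

\begin{thm}\label{thm.main}
Let Assumption~\ref{as.smooth} hold, let $\GG$ be any collection of graphs on
$\V$, and let $\PP$ be any probability distribution on $\R^n$ that has a
density. Then
\[
\PP(\w\text{ is a $\GG$-indication vector})=1.
\]
\end{thm}

\begin{proof}
If $\w$ is not an indication vector, then $\w=T_\G(\y)=T_\HH(\y)$ for some
$\y\in\Omega$ and $\G\ne\HH$. Some agent $i$ has different neighbor sets $S,S'$
in the two graphs, and \eqref{eq.T} gives
\begin{align}\label{eq.tie}
\w=T_\G(\y),\qquad s_{i,S}(\y)=s_{i,S'}(\y).
\end{align}
There are finitely many choices of a graph $\G$, an agent $i$ and distinct sets
$S,S'\subseteq\V\setminus\{i\}$. It therefore suffices to fix any such choice
and show that the inputs $\w$ for which \eqref{eq.tie} has a solution form a
null set.

Swapping $S$ and $S'$ if necessary, pick $j\in S\setminus S'$, and let
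$\z\in\R^{n-1}$ list the outputs other than $\y_j$. The second equation in
\eqref{eq.tie} reads $g_{ij}(\y_j-\y_i)=r(\z)$, where
$r=s_{i,S'}-s_{i,S\setminus\{j\}}$ does not involve $\y_j$. Since $g_{ij}'>0$,
the function $g_{ij}$ has a $C^1$ inverse on the open interval $g_{ij}(\R)$.
Hence
\begin{align}\label{eq.solve}
\y_j=\y_i+g_{ij}^{-1}(r(\z)).
\end{align}
Substituting this into $\w=T_\G(\y)$ gives $\w=\Psi(\z)$ for a $C^1$ map
$\Psi:U\to\R^n$. Here $U\subseteq\R^{n-1}$ is the open set of those $\z$ for
which \eqref{eq.solve} is defined and yields a point $\y\in\Omega$.

The set $U$ is a countable union of closed cubes. Let $Q$ be one of them, with
side $a$. The derivatives of $\Psi$ are bounded on $Q$, so $\Psi$ has a
Lipschitz constant $L$ there in the maximum norm. Cut $Q$ into $m^{n-1}$ cubes
of side $a/m$. The image of each lies in a cube of side $La/m$ in $\R^n$, so
\[
\operatorname{vol}\Psi(Q)\le m^{n-1}\Big(\frac{La}{m}\Big)^{n}
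=\frac{(La)^n}{m}.
\]
Letting $m\to\infty$ shows that $\Psi(Q)$ is null, and hence so is $\Psi(U)$.
\end{proof}

The sets $S\ne S'$ fixed in the proof were arbitrary, so we have also proved
the following.

\begin{cor}\label{cor.sums}
Under Assumption~\ref{as.smooth}, every $\w$ outside a null set has the
following property. For every graph $\G$, every solution $\y$ of
$\w=T_\G(\y)$ and every agent $i$, the $2^{n-1}$ numbers $s_{i,S}(\y)$,
$S\subseteq\V\setminus\{i\}$, are distinct.
\end{cor}

\begin{rem}
The distribution is called ``continuous'' in \cite{SZ}. The proof there uses
this to mean that null sets have probability zero, which is the same as having
a density. Absence of atoms would not suffice: if $k_i^{-1}(t)=g_{ij}(t)=t$,
then under $\w=(c,\ldots,c)$ every graph has the steady-state output $\y=\w$.
Note also that the event in Theorem~\ref{thm.main} is Borel. Its complement is
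a finite union of continuous images of the $\sigma$-compact sets
$\{\y\in\Omega:T_\G(\y)=T_\HH(\y)\}$.
\end{rem}

\begin{rem}
For integrators, where $k_i^{-1}\equiv0$ on $\R$ for all $i$, the input is
first projected in \cite{SZ}. The equation becomes
$T_\G(\y)=\w-\bar\w\mathbf 1$, where the bar denotes the mean of the entries
and $\mathbf 1$ is the all-ones vector. The theorem holds with this convention
too. Adding a multiple of $\mathbf 1$ to $\y$ changes none of the sums
$s_{i,S}$, so we may take $\bar\y=\bar\w$. The proof then applies with the
$C^1$ map $T_\G(\y)+\bar\y\mathbf 1$ in place of $T_\G(\y)$.
\end{rem}

\section{Network Detection One Agent at a Time}\label{sec.detection}
We turn to Problem~\ref{prob.detect}. Part i) below is the detection result
\cite[Proposition~5]{SZ}. Part ii) combines Corollary~\ref{cor.sums} with the
familiar observation that a subset is determined by its sum when all subset
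sums differ. Treating each agent separately is common in methods that use many
experiments \cite{Timme}; here one experiment is enough.

\begin{prop}\label{prop.detect}
Let Assumption~\ref{as.smooth} hold. Suppose we are given a constant input $\w$
and an exact steady-state output $\y$ of $(\G,\Sigma,g)$ under $\w$, where
$\G\in\GG$ is unknown.
\begin{itemize}
\item[i)] If $\w$ is a $\GG$-indication vector, then $\G$ is the only
$\HH\in\GG$ with $T_\HH(\y)=\w$, and can be found by testing each $\HH$.
\item[ii)] If $\w$ lies outside the null set of Corollary~\ref{cor.sums}, then
for each $i$, the set $N_\G(i)$ is the only $S\subseteq\V\setminus\{i\}$ with
\begin{align}\label{eq.test}
s_{i,S}(\y)=k_i^{-1}(\y_i)-\w_i .
\end{align}
Thus $\G$ can be found with $n^2$ evaluations of the functions
$k_i^{-1},g_{ij}$ and $O(n2^n)$ exact additions, subtractions and comparisons
of real numbers.
\end{itemize}
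\end{prop}

\begin{proof}
The true graph satisfies $T_\G(\y)=\w$, so its neighbor sets satisfy
\eqref{eq.test}. Uniqueness follows in i) from the definition of an indication
vector, and in ii) from Corollary~\ref{cor.sums}. For the operation count,
evaluate the $n$ numbers $k_i^{-1}(\y_i)$ and the $n(n-1)$ numbers
$g_{ij}(\y_j-\y_i)$ once. Each nonempty sum $s_{i,S}(\y)$ is then obtained from
a shorter one by a single addition.
\end{proof}

\begin{rem}
In case ii), if only an approximation of $\y$ is available, choose for each $i$
the set $S$ with the smallest absolute residual in \eqref{eq.test}. These
finitely many residuals are continuous, and only the correct one vanishes at
$\y$. The rule therefore returns $\G$ throughout some neighborhood of $\y$. We
do not bound the size of this neighborhood.
\end{rem}

\section{Case Study: Three Neurons}\label{sec.case}
The neural network model simulated in \cite{SZ} is
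\[
\dot x_i=-\frac{x_i}{\tau_i}
+b\sum_{j\in N_\G(i)}(\tanh x_j-\tanh x_i)+\w_i,
\]
with $\tau_i,b>0$ and $y_i=\tanh x_i$. Here $g_{ij}(t)=bt$ and
$k_i^{-1}(\y_i)=\operatorname{artanh}(\y_i)/\tau_i$ on $I_i=(-1,1)$, so
Assumption~\ref{as.smooth} holds.

Take $n=3$, and let $j,\ell$ be the neurons other than $i$. The four sums at
$i$ are
\[
0,\quad b(\y_j-\y_i),\quad b(\y_\ell-\y_i),\quad b(\y_j+\y_\ell-2\y_i).
\]
Two sums coincide at some neuron exactly when two outputs are equal or one
output is the average of the other two. These conditions describe six planes.
The inputs excluded in Corollary~\ref{cor.sums} are the images of these planes,
intersected with $\Omega$, under the eight maps $T_\G$.

For example, let $b=1$, and suppose that an experiment gives $\y=(0,0.1,0.3)$,
with right-hand sides $0.1$, $0.1$ and $-0.2$ in \eqref{eq.test}. The sums at
the three neurons, listed as above with $j<\ell$, are
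\[
\begin{array}{c|rrrr}
i & \emptyset & \{j\} & \{\ell\} & \{j,\ell\}\\ \hline
1 & 0 & \mathbf{0.1} & 0.3 & 0.4\\
2 & 0 & -0.1 & 0.2 & \mathbf{0.1}\\
3 & 0 & -0.3 & \mathbf{-0.2} & -0.5
\end{array}
\]
The matches, shown in bold, give the neighbor sets $\{2\}$, $\{1,3\}$ and
$\{2\}$. The graph is the path with middle vertex $2$.

\section{Conclusion}
We reproved the theorem of Sharf and Zelazo on random indication vectors by
solving one scalar equation and counting cubes. The proof requires only an
input with a density, $C^1$ inverse steady-state relations, and $C^1$ couplings
with positive derivative. Because it uses the equation of a single agent, it
also shows that the neighbor sets can almost surely be recovered independently
of one another, although the resulting search is still exponential in $n$.

\end{document}
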